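\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,citecolor=red,linkcolor=blue]{hyperref}
\numberwithin{equation}{section}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{eg}[thm]{Example}
\newtheorem{defn}[thm]{Definition}
\newtheorem{assum}[thm]{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\e}{\varepsilon}
\newcommand{\pa}{\partial}
\newcommand{\less}{\ell_{\rm ess}}

\begin{document}

\title{\bf Heterogeneous Mean Field Games:\\ Existence Horizons and Quasi-analyticity}
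\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study Heterogeneous Mean Field Games (HMFG) with bounded drift, bounded nondegenerate uncontrolled volatility, and data that are Lipschitz in the state and in the ensemble of laws of all types. Qiao proved that in dimension one the associated forward-backward system is well-posed on a short horizon. We extend this theorem to every dimension, and show that the horizon on which an equilibrium is guaranteed to exist depends on the interaction only through an \emph{essential} Lipschitz constant, which ignores the compact part of the interaction. If this constant vanishes, equilibria exist on every horizon. We prove that it vanishes whenever the data are quasi-analytic in the law ensemble. Conversely, every Denjoy--Carleman class that is not quasi-analytic contains a game which, on long horizons, has no equilibrium and not even approximate equilibria. Our horizons for existence and for uniqueness have the optimal order as the respective Lipschitz constants tend to infinity.
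\end{abstract}

\noindent{\bf Keywords:} Heterogeneous Mean Field Game, forward-backward SDE, measure of noncompactness, Denjoy--Carleman class

\medskip
\noindent{\it 2020 AMS Mathematics Subject Classification:} 91A16, 49N80, 60H10, 47H08, 26E10

\section{Introduction}

Mean Field Games (MFG) go back to Huang-Malham\'e-Caines \cite{HMC} and Lasry-Lions \cite{LL}. They describe equilibria in a large population of identical players; Carmona-Delarue \cite{CD} give a full account. Players who sit on a network are not identical. The usual model for them is the Graphon MFG, in which a player has a type $\theta\in I=[0,1]$ and sees a weighted average of the other types, see Caines-Huang \cite{CH} and Aurell-Carmona-Lauri\`ere \cite{ACL}.

Qiao \cite{Q} introduced a more general model, the Heterogeneous Mean Field Game (HMFG). Each type may react to the ensemble $\mu=(\mu^\theta)_{\theta\in I}$ of laws of all types in any way that is Lipschitz for the distance $d_1(\mu,\nu)=\int_IW_1(\mu^\theta,\nu^\theta)d\theta$. Equilibria are described by an infinite-dimensional Forward-Backward SDE (FBSDE) system. The main result \cite[Theorem 4.1]{Q} concerns dimension one, Lipschitz data, and a nondegenerate volatility with Lipschitz derivative. It gives a unique solution when the horizon $T$ is below a threshold determined by the common Lipschitz constant.

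For homogeneous games of this kind, a short horizon is needed only for uniqueness, because Schauder's theorem gives existence. That argument is not available for a general HMFG: ensembles can oscillate in $\theta$, and moment bounds give no compactness for $d_1$. In this paper we ask how much of the restriction on $T$ is necessary. We work throughout under Assumption \ref{standing}. The drift is bounded, the volatility $\sigma$ is uncontrolled, bounded and nondegenerate, and $\sigma$, the Hamiltonian $H$, its gradient $\pa_pH$ and the terminal reward $G$ are Lipschitz. The initial ensemble has a finite second moment. We assume no monotonicity, and only measurability in the type and in time.

Our first result, Theorem \ref{main}, strengthens Qiao's theorem. Let $\ell$ be the Lipschitz constant of the data in $\mu$. We introduce an \emph{essential} Lipschitz constant $\less\le\ell$, to which compact interactions, such as graphon interactions of any strength, do not contribute. In every dimension, and without differentiability of $\sigma$, we prove
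\[
\Lambda\,\ell\sqrt T<1\ \Longrightarrow\ \text{existence and uniqueness},\qquad
\Lambda\,\less\sqrt T<1\ \Longrightarrow\ \text{existence}.
\]
Here $\Lambda$ is nondecreasing in $T$, and otherwise depends only on the dimension and on the regularity of the data in $(x,p)$. In particular, $\less=0$ gives existence on every horizon.

Our second result identifies the amount of smoothness in $\mu$ that guarantees global existence when no structure is imposed on the interaction. Suppose that the linear functional derivatives of order $k$ of the data are bounded by $K^kM_k$, with $(M_k)$ log-convex. Theorem \ref{dichotomy} states that all such games have an equilibrium on every horizon \emph{if and only if}
\[
\sum_{k\ge1}\frac{M_{k-1}}{M_k}=\infty .
\]
This is the Denjoy--Carleman condition for quasi-analyticity. Thus analytic dependence on $\mu$ is enough, while $C^\infty$ dependence, or Gevrey dependence of any order greater than one, is not.

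The necessity comes from an explicit family of games, given in Theorem \ref{nonexistence}. They satisfy all the assumptions of \cite{Q}, and every type has a unique best response. Yet on long horizons the average regret of all strategy profiles is bounded away from zero. Hence the restriction on $T$ in \cite{Q} cannot be removed even for existence. The same family shows that the orders $\ell^{-2}$ and $\less^{-2}$ of our two horizons are optimal for large constants, and that no positive bound on $\less$ ensures global existence.

We now discuss related work. For graphon interactions, existence without a contraction condition is known. See Lacker-Soret \cite{LS}, Caines-Ho-Huang-Jian-Song \cite{CHHJS}, and Djete \cite{Dj}, who also allows local densities and common noise. Wang-Xia \cite{WX} apply Schauder's theorem to Hilbert-Schmidt kernels of small norm, and Bayraktar-Wu-Zhang \cite{BWZ} prove well-posedness of graphon FBSDEs. These papers cover features that we do not, but the interaction between types always passes through a kernel. Weak continuity in the profile as a condition for existence goes back to Schmeidler \cite{Sch}. We do not claim that case as new; our contribution concerns interactions for which neither a kernel nor weak continuity is given. Nonexistence is known for other reasons: discontinuous payoffs in Peleg \cite{Pe}, failure of purification in Khan-Rath-Sun \cite{KRS}, and strong local aggregation in Cirant-Ghilli \cite{CG}.

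The proofs use several known ideas. We treat a single type by Girsanov's theorem and BSDEs, as in Carmona-Lacker \cite{CL}, and we replace Banach's theorem by Darbo's \cite{Da}. The quasi-analytic argument starts from the weak sequential continuity of polynomials, a phenomenon familiar from spaces with the Dunford-Pettis property, see Ryan \cite{Ry}. The counterexample is inspired by the maps without fixed points of Kakutani \cite{Ka} and Lin-Sternfeld \cite{LiS}, and by the forward and backward flows along a path in Hirsch-Papadimitriou-Vavasis \cite{HPV}. Our task is to make such a map smooth, Lipschitz from $L^1$ to $L^\infty$, and realizable as the best response in a diffusion game.

The paper proceeds as follows. Section \ref{sect-setup} collects the tools. Section \ref{sect-HMFG} formulates the game and studies a single type. Section \ref{sect-main} proves the theorem on the two horizons. Section \ref{sect-global} treats global existence, and Section \ref{sect-non} constructs the games without equilibria.

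\section{Setup}\label{sect-setup}

\subsection{Law Ensembles}

Equip $I=[0,1]$ with Lebesgue measure. Let $\cM_0$ be the set of measurable maps $\mu:I\to\cP_1(\R^d)$ with $\int_I\int|x|\mu^\theta(dx)d\theta<\infty$, modulo null sets, with the metric $d_1$. We identify $\mu$ with the probability measure $\mu^\theta(dx)d\theta$ on $I\times\R^d$, and weak convergence refers to this measure. Put
\[
\cM_0^R:=\Big\{\mu\in\cM_0:\int|x|^2d\mu\le R^2\Big\}.
\]
This set is convex, closed for $d_1$, and weakly compact by Prokhorov's theorem. We call a sequence \emph{bounded} if it lies in some $\cM_0^R$. The space of flows is
\[
\cM:=C([0,T];\cM_0),\qquad D(\rho,\bar\rho):=\sup_{t\le T}d_1(\rho_t,\bar\rho_t).
\]
Let $E$ be the dual of the space of Lipschitz functions on $\R^d$ vanishing at $0$. By Kantorovich duality, $(\cP_1(\R^d),W_1)$ is affinely isometric to a closed convex separable subset of $E$. Hence $\cM$ is a closed convex subset of the Banach space $C([0,T];L^1(I;E))$.

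The next lemma is standard.

\begin{lem}\label{test}
Let $m_n\to m$ weakly on $I^k\times\R^{dk}$, where all these probability measures have Lebesgue measure as first marginal. Let $\varphi$ be Borel and continuous in the second variable, with $\sup_n\int\varphi^2d(m_n+m)<\infty$. Then $\int\varphi\,dm_n\to\int\varphi\,dm$.
\end{lem}
\begin{proof}
By truncation we may assume $|\varphi|\le C$. Given $\e>0$, the Scorza-Dragoni theorem provides a compact set $J\subset I^k$ of measure at least $1-\e$ such that $\varphi$ is continuous on $J\times\R^{dk}$. Extend this restriction to a continuous function bounded by $C$. The conclusion holds for the extension, and each integral has changed by at most $2C\e$.
\end{proof}

\subsection{Measure of Noncompactness}

For a bounded subset $S$ of a Banach space, the Kuratowski measure $\chi(S)$ is the infimum of the numbers $a$ such that finitely many sets of diameter at most $a$ cover $S$.

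\begin{thm}[Darbo \cite{Da}]\label{darbo}
Let $\cX$ be a nonempty closed bounded convex subset of a Banach space, and let $\Phi:\cX\to\cX$ be continuous. If there is $k<1$ with $\chi(\Phi(S))\le k\chi(S)$ for all $S\subset\cX$, then $\Phi$ has a fixed point.
\end{thm}

\subsection{Denjoy--Carleman Classes}

A \emph{weight sequence} is a sequence $M=(M_k)_{k\ge0}$ such that $M_0=1\le M_1$ and $M_k/M_{k-1}$ is nondecreasing. It satisfies $M_jM_k\le M_{j+k}$. It is \emph{quasi-analytic} if $\sum_kM_{k-1}/M_k=\infty$. For example, $k!$ is quasi-analytic, and $(k!)^s$ with $s>1$ is not.

\begin{thm}[Denjoy--Carleman, see {\cite[Theorems 1.3.5 and 1.3.8]{Ho}}]\label{DC}
(i) Let $M$ be quasi-analytic. If $g\in C^\infty([0,1])$ satisfies $|g^{(k)}|\le K^kM_k$ for $k\ge1$ and $g^{(k)}(0)=0$ for $k\ge0$, then $g=0$.

(ii) If $M$ is not quasi-analytic, there are a constant $K$ and a nondecreasing $h\in C^\infty(\R)$ with $h=0$ on $(-\infty,0]$, $h=1$ on $[1,\infty)$, and $|h^{(k)}|\le K^kM_k$ for all $k\ge0$.
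\end{thm}

We define the corresponding classes on $\cM_0$ by iterating the linear functional derivative of \cite[Definition 2.7]{Q}. Write $z=(z_1,\dots,z_k)$ with $z_i=(\theta_i,x_i)\in I\times\R^d$.

\begin{defn}\label{class}
A function $f:\cM_0\to\R$ is of class $\cC\{M\}$ if there are functions $\frac{\delta^kf}{\delta\mu^k}(\mu;z)$, $k\ge1$, Borel in $z$ and continuous in $(x_1,\dots,x_k)$, with the following property. For each $R$ there is $K$ such that, for all $\mu,\nu\in\cM_0^R$ and $\mu_s:=\mu+s(\nu-\mu)$, the function $s\mapsto f(\mu_s)$ is smooth on $[0,1]$ and
\[
\frac{d^k}{ds^k}f(\mu_s)=\int\frac{\delta^kf}{\delta\mu^k}(\mu_s;z)\,(\nu-\mu)^{\otimes k}(dz),\qquad
\Big|\frac{\delta^kf}{\delta\mu^k}(\mu;z)\Big|\le K^kM_k\prod_{i=1}^k(1+|x_i|).
\]
For vectors and matrices the definition applies to each entry.
\end{defn}

\section{Heterogeneous Mean Field Games}\label{sect-HMFG}

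\subsection{HMFG System: FBSDE Formulation}

Fix an initial ensemble $\mu_0$ with $\int|x|^2d\mu_0<\infty$. Type $\theta$ has an initial state $\xi^\theta\sim\mu_0^\theta$ and an independent $d$-dimensional Brownian motion $B^\theta$. Given $\rho\in\cM$, she chooses a control $\alpha$ with values in a set $A$. Her state and her payoff, which she maximizes, are
\begin{align*}
dX_t&=b(\theta,t,X_t,\rho_t,\alpha_t)dt+\sigma(\theta,t,X_t,\rho_t)dB_t^\theta,\qquad X_0=\xi^\theta,\\
J(\theta,\alpha;\rho)&=\E\Big[G(\theta,X_T,\rho_T)+\int_0^TF(\theta,t,X_t,\rho_t,\alpha_t)dt\Big].
\end{align*}
The Hamiltonian is $H(\theta,t,x,p,\mu):=\sup_{a\in A}\{b(\theta,t,x,\mu,a)\cdot p+F(\theta,t,x,\mu,a)\}$. The system derived in \cite[Section 3.4]{Q} reads
\begin{equation}\label{fbsde}
\begin{cases}
\displaystyle X_t^\theta=\xi^\theta+\int_0^t\pa_pH(\theta,s,X_s^\theta,p_s^\theta,\rho_s)ds+\int_0^t\sigma(\theta,s,X_s^\theta,\rho_s)dB_s^\theta,\\[2mm]
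\displaystyle Y_t^\theta=G(\theta,X_T^\theta,\rho_T)+\int_t^T(H-p\cdot\pa_pH)(\theta,s,X_s^\theta,p_s^\theta,\rho_s)ds-\int_t^TZ_s^\theta\cdot dB_s^\theta,\\[2mm]
\rho_t=(\cL(X_t^\theta))_{\theta\in I},
\end{cases}
\end{equation}
where $p_s^\theta:=\sigma(\theta,s,X_s^\theta,\rho_s)^{-\top}Z_s^\theta$.

\begin{defn}
A \emph{solution} of \eqref{fbsde} consists of a flow $\rho\in\cM$ and, for almost every $\theta$, processes $(X^\theta,Y^\theta,Z^\theta)$ adapted to the augmented filtration of $(\xi^\theta,B^\theta)$, such that \eqref{fbsde} holds and $\E[\sup_t(|X_t^\theta|^2+|Y_t^\theta|^2)+\int_0^T|Z_t^\theta|^2dt]<\infty$. We then call $\rho$ an \emph{equilibrium}.
\end{defn}

We call $\sigma,H,\pa_pH,G$ the \emph{coefficients}, and regard each of them as a function of $(\theta,t,x,p,\mu)$. Matrices carry the operator norm. The following assumption is in force from now on.

\begin{assum}\label{standing}
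The coefficients are Borel, $H$ is $C^1$ in $p$, and there are $L\ge1$ and $\ell\ge0$ such that:

(i) $|\sigma|,|\sigma^{-1}|,|\pa_pH|\le L$. The functions $\sigma$ and $G$ are $L$-Lipschitz in $x$, and $\pa_pH$ is $L$-Lipschitz in $p$. The functions $H$ and $\pa_pH$ are $L(1+|p|)$-Lipschitz in $x$.

(ii) For some $\mu\in\cM_0$, $G(\theta,0,\mu)$ and $H(\theta,t,0,0,\mu)$ are bounded in $(\theta,t)$.

(iii) Every coefficient $f$ satisfies
\begin{equation}\label{lip}
|f(\theta,t,x,p,\mu)-f(\theta,t,x,p,\nu)|\le\ell(1+|p|)d_1(\mu,\nu).
\end{equation}
\end{assum}

\begin{rem}\label{compare}
For $d=1$, Assumption \ref{standing} follows from the hypotheses of \cite[Theorem 4.1]{Q}, where $\sigma\in C_b^2$, except for \eqref{lip} with $f=\pa_pH$. That condition is not listed in \cite{Q}, but the proof there uses it for bounded $p$, and our proofs also use it only for bounded $p$.

It cannot be omitted. Take $A=[0,1]$, $b=a$, $\sigma=1$, $G=0$, $\xi^\theta=0$, and
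\[
F=-\tfrac12a^2-\tfrac12\big((\sqrt{e(\mu)}-a)^+\big)^2,\qquad e(\mu):=1\wedge\Big|\int x\,d\mu\Big|.
\]
Then $F$ is Lipschitz in $\mu$ and strongly concave in $a$, so all the other conditions hold. But $\pa_pH=\frac12\sqrt{e(\mu)}$ at $p=0$. For every $T\le4$, both $X_t^\theta=B_t^\theta$ and $X_t^\theta=B_t^\theta+t^2/16$ give solutions with $Z=0$.
\end{rem}

\subsection{The Essential Lipschitz Constant}

We weaken \eqref{lip} by requiring it only asymptotically and along subsequences.

\begin{defn}\label{essdef}
The \emph{essential Lipschitz constant} $\less$ is the infimum of the numbers $\ell'\ge0$ with the following property. Every bounded sequence in $\cM_0$ has a subsequence $(\mu_n)$ such that, for every coefficient $f$, almost every $(\theta,t)$ and all $(x,p)$,
\[
\limsup_{n,m\to\infty}|f(\theta,t,x,p,\mu_n)-f(\theta,t,x,p,\mu_m)|\le\ell'(1+|p|)\limsup_{n,m\to\infty}d_1(\mu_n,\mu_m).
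\]
\end{defn}

Clearly $\less\le\ell$. Section \ref{sect-global} gives better bounds.

\subsection{The Problem of a Single Type}

Fix $\theta$ and $\rho\in\cM$ and drop them from the notation. We are left with functions $\sigma(t,x)$, $H(t,x,p)$, $G(x)$ that satisfy Assumption \ref{standing}(i), with $H(\cdot,0,0)$ bounded. The constants $C$, $C_0$, $R_0$ below depend only on $(L,d,T)$ and are nondecreasing in $T$.

On Wiener space, with Brownian motion $W$ and measure $\PP$, consider for $(t,y)\in[0,T]\times\R^d$ the decoupled system
\begin{equation}\label{decoupled}
X_s=y+\int_t^s\sigma(r,X_r)dW_r,\qquad Y_s=G(X_T)+\int_s^T\hat H(r,X_r,Z_r)dr-\int_s^TZ_r\cdot dW_r,
\end{equation}
where $\hat H(r,x,z):=H(r,x,\sigma(r,x)^{-\top}z)$. This generator is $C$-Lipschitz in $z$ and $C(1+|z|)$-Lipschitz in $x$, so \eqref{decoupled} has a unique solution. Put $p_s:=\sigma(s,X_s)^{-\top}Z_s$.

We use two standard facts. First, by \cite[Theorem 4.1]{EPQ} there are Borel functions $u,v$, independent of $(t,y)$, such that $Y_s=u(s,X_s)$, and $p_s=v(s,X_s)$ almost everywhere. Second, if a BSDE has terminal value $\zeta$ and a generator $g(s,z)$ that is $C$-Lipschitz in $z$, then by \cite{BDHPS}
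\begin{equation}\label{apriori}
\E\Big[\sup_s|Y_s|^q+\Big(\int_t^T|Z_s|^2ds\Big)^{q/2}\Big]\le C\,\E\Big[|\zeta|^q+\Big(\int_t^T|g(s,0)|ds\Big)^q\Big],\qquad q=2,4.
\end{equation}

\begin{lem}\label{gradient}
The function $u$ is $C$-Lipschitz in $x$, and there is $R_0$ such that $|p_s|\le R_0$, $ds\otimes d\PP$-a.e.
\end{lem}
\begin{proof}
Subtract the deterministic function $G(y)+\int_s^TH(r,y,0)dr$ from $Y_s$. The new terminal value and the new generator at $z=0$ are bounded by $L\sup_r|X_r-y|$. Since $\sigma$ is bounded, \eqref{apriori} gives $\E(\int_t^T|Z_s|^2ds)^2\le C$.

Let $(X',Y',Z')$ start from $(t,y')$. The difference $(Y-Y',Z-Z')$ solves a BSDE with generator $g(s,z)=\hat H(s,X_s,Z_s)-\hat H(s,X_s',Z_s-z)$, and $|g(s,0)|\le C(1+|Z_s|)|X_s-X_s'|$. By \eqref{apriori} and the Cauchy--Schwarz inequality,
\[
|u(t,y)-u(t,y')|^2\le C\,\E\Big[\sup_s|X_s-X_s'|^2\Big(1+\int_t^T|Z_s|^2ds\Big)\Big]\le C|y-y'|^2.
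\]

Now let $t\le s<s+\tau\le T$, write $\E_s$ for conditional expectation, and put
\[
N:=u(s+\tau,X_{s+\tau})-u(s+\tau,X_s)+\int_s^{s+\tau}\big[\hat H(r,X_r,Z_r)-H(r,X_s,0)\big]dr.
\]
By \eqref{decoupled}, $N-\int_s^{s+\tau}Z_r\cdot dW_r$ is measurable at time $s$. Therefore
\[
\E_s\int_s^{s+\tau}|Z_r|^2dr\le\E_s|N|^2\le C\tau+C\tau\,\E_s\int_s^{s+\tau}|Z_r|^2dr.
\]
For $\tau\le1/(2C)$ the left side is at most $2C\tau$. Thus $\int_t^\cdot(|Z_r|^2-2C)dr$ is a supermartingale. It is continuous and of finite variation, hence nonincreasing. So $|Z|^2\le2C$ almost everywhere, and $|p|\le L|Z|$.
\end{proof}

Take $t=0$ in \eqref{decoupled} and define
\begin{equation}\label{girsanov}
\beta_s:=\sigma(s,X_s)^{-1}\pa_pH(s,X_s,p_s),\qquad
\Gamma:=\exp\Big(\int_0^T\beta_s\cdot dW_s-\frac12\int_0^T|\beta_s|^2ds\Big).
\end{equation}
Since $|\beta|\le L^2$, $\Q^y:=\Gamma\,\PP$ is a probability measure. Let $\pi_s^y$ be the law of $X_s$ under $\Q^y$.

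\begin{lem}\label{frozen}
For fixed $(\theta,\rho)$ and square integrable $\xi$, the first two equations of \eqref{fbsde} have a unique solution. It satisfies $\cL(X_s)=\int\pi_s^y\,\cL(\xi)(dy)$.
\end{lem}
\begin{proof}
Consider the SDE
\begin{equation}\label{closed}
dX_s=\pa_pH(s,X_s,v(s,X_s))ds+\sigma(s,X_s)dB_s.
\end{equation}
Its drift is bounded and Borel, and its volatility is bounded, uniformly nondegenerate and Lipschitz in $x$. Such equations have pathwise unique strong solutions, by Veretennikov \cite{Ve}; see \cite[Theorem 1.1]{XXZZ} for volatilities that are only measurable in time.

Under $\Q^y$, the process $X$ of \eqref{decoupled} and the Brownian motion $B=W-\int_0^\cdot\beta_sds$ solve \eqref{closed}. Since $Z\cdot\beta=p\cdot\pa_pH$, the pair
\begin{equation}\label{markov}
Y_s=u(s,X_s),\qquad Z_s=\sigma(s,X_s)^\top v(s,X_s)
\end{equation}
solves the backward equation of \eqref{fbsde}. This last property depends only on the joint law of $(X,B)$. By the Yamada--Watanabe theorem it therefore holds for the strong solution of \eqref{closed} started from $\xi$, which also has the stated marginals. Square integrability follows from Lemma \ref{gradient} and \eqref{apriori}.

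Conversely, let $(X,Y',Z')$ be any solution. Remove the bounded drift of $X$ by Girsanov's theorem, and call the new Brownian motion $W$. Then $X$ solves the forward equation of \eqref{decoupled} from $\xi$. Both $(Y',Z')$ and the pair \eqref{markov} solve the backward equation of \eqref{decoupled}. Their difference satisfies
\[
d\Delta Y_s=\Delta Z_s\cdot(dB_s+\lambda_sds),\qquad\Delta Y_T=0,
\]
for a bounded process $\lambda$. The density that turns $B+\int_0^\cdot\lambda_sds$ into a Brownian motion is square integrable. Hence $(\int_0^T|\Delta Z_s|^2ds)^{1/2}$ is integrable under the new measure, and $\Delta Y$ is a martingale under it. Thus $\Delta Y=0$ and $\Delta Z=0$. So $X$ solves \eqref{closed}, and pathwise uniqueness concludes the proof.
\end{proof}

\begin{rem}
Suppose that the supremum defining $H$ is attained by a Borel selector. The bound on $\pa_pH$ forces $|b|\le L$. By Girsanov's theorem, the payoff of any control in the weak formulation equals $\E u(0,\xi)-\E\int_0^T(H-b\cdot p_s-F)ds$, with $p_s=v(s,X_s)$. A control is thus optimal exactly when it attains the supremum, and its drift is then $\pa_pH$. So our equilibria are exactly the law flows of the Nash equilibria in that formulation.
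\end{rem}

Next we compare two sets of data $(\sigma,H,G)$ and $(\bar\sigma,\bar H,\bar G)$ of the above kind. With $f$ running over the four coefficients, put
\begin{equation}\label{error}
\delta_s(y):=\max_f\ \sup_{x\in\R^d,\,|p|\le R_0}\frac{|f-\bar f|(s,x,p)}{1+|x-y|},\qquad
\cE(y):=\Big(\frac1T\int_0^T\delta_s(y)^2ds\Big)^{1/2}.
\end{equation}
The weight in \eqref{error} will let us use the pointwise information in Definition \ref{essdef}.

\begin{lem}\label{stability}
For all $y\in\R^d$ and $t\le T$, we have $W_1(\pi_t^y,\bar\pi_t^y)\le C_0\sqrt T\,\cE(y)$.
\end{lem}
\begin{proof}
Solve \eqref{decoupled} from $(0,y)$ for both sets of data, with the same $W$, and denote differences by $\Delta$. Put $e_s:=\delta_s(y)(1+|X_s-y|)$, so that $\E\int_0^Te_s^2ds\le CT\cE^2$. We have $|\sigma(s,X_s)-\bar\sigma(s,\bar X_s)|\le e_s+L|\Delta X_s|$, and Gronwall's inequality gives
\begin{equation}\label{dX}
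\E\sup_s|\Delta X_s|^2\le CT\cE^2.
\end{equation}
Let $\tilde p_s:=\bar\sigma(s,\bar X_s)^{-\top}Z_s$. By Lemma \ref{gradient}, $|p_s|\le R_0$ and $|p_s-\tilde p_s|\le C(e_s+|\Delta X_s|)$. Consequently
\[
|f(s,X_s,p_s)-\bar f(s,\bar X_s,\tilde p_s)|\le C(e_s+|\Delta X_s|)\qquad\text{for }f=H,\ \pa_pH.
\]
Since $G$ enters $\delta_s$ for every $s$, we also have $|G(X_T)-\bar G(\bar X_T)|\le\cE(1+|X_T-y|)+L|\Delta X_T|$. Applying \eqref{apriori} to $(\Delta Y,\Delta Z)$ yields $\E\int_0^T|\Delta Z_s|^2ds\le C\cE^2$.

As $|\tilde p_s-\bar p_s|\le L|\Delta Z_s|$, we get $|\Delta\beta_s|\le C(e_s+|\Delta X_s|+|\Delta Z_s|)$. Both $\beta$ and $\bar\beta$ are bounded, so
\begin{equation}\label{dGamma}
\|\log\Gamma-\log\bar\Gamma\|_{L^2}\le C\cE,\qquad\|\Gamma\|_{L^4}+\|\bar\Gamma\|_{L^4}\le C.
\end{equation}
Let $\varphi$ be $1$-Lipschitz with $\varphi(y)=0$. From $|\Gamma-\bar\Gamma|\le(\Gamma+\bar\Gamma)|\log\Gamma-\log\bar\Gamma|$ we obtain
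\[
\big|\E[\Gamma\varphi(X_t)-\bar\Gamma\varphi(\bar X_t)]\big|
\le\|\Gamma\|_{L^2}\|\Delta X_t\|_{L^2}+\|\Gamma+\bar\Gamma\|_{L^4}\|\log\Gamma-\log\bar\Gamma\|_{L^2}\|\bar X_t-y\|_{L^4}.
\]
Finally $\|\bar X_t-y\|_{L^4}\le C\sqrt T$. The lemma follows from \eqref{dX}, \eqref{dGamma} and Kantorovich duality.
\end{proof}

\section{Well-posedness and the Existence Horizon}\label{sect-main}

Put $\Lambda(T):=2C_0(1+R_0)$. This number depends only on $(L,d,T)$ and is nondecreasing in $T$. In particular it does not depend on $\ell$ or on $\mu_0$.

\begin{thm}\label{main}
Let Assumption \ref{standing} hold, and let $\mu_0$ have a finite second moment.

(i) If $\Lambda(T)\,\ell\sqrt T<1$, then \eqref{fbsde} has a unique solution.

(ii) If $\Lambda(T)\,\less\sqrt T<1$, then \eqref{fbsde} has a solution, however large $\ell$ is. The set of equilibria is compact in $(\cM,D)$.
\end{thm}

\begin{proof}
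\emph{Step 1. The response map.} For $\rho\in\cM$, let $\pi_t^{\theta,y}[\rho]$ be the law $\pi_t^y$ built from the data of type $\theta$ along $\rho$, and define
\[
\Phi(\rho)_t^\theta:=\int\pi_t^{\theta,y}[\rho]\,\mu_0^\theta(dy).
\]
The Picard iterates for \eqref{decoupled} are Borel functions of $(\theta,y)$ with values in separable $L^2$ spaces. So are their limits and the density $\Gamma$. Hence $\Phi(\rho)_t$ is measurable in $\theta$. By Lemma \ref{frozen}, solutions of \eqref{fbsde} correspond one-to-one to fixed points of $\Phi$.

The drift and volatility in \eqref{closed} are bounded by $L$. For $R$ large enough, $\Phi$ therefore maps all of $\cM$ into
\[
\cX:=\big\{\rho\in\cM:\ \rho_t\in\cM_0^R\ \text{ and }\ d_1(\rho_s,\rho_t)\le R|t-s|^{1/2}\ \text{ for all }s,t\big\}.
\]
This set is nonempty, closed, bounded and convex.

Given $\rho,\bar\rho\in\cM$, define $\delta_t(\theta,y)$ and $\cE(\theta,y)$ by \eqref{error}, using the data of type $\theta$ along the two flows. Lemma \ref{stability} and the convexity of $W_1$ give
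\begin{equation}\label{key}
D(\Phi(\rho),\Phi(\bar\rho))\le C_0\sqrt T\int\cE(\theta,y)\,\mu_0(d\theta,dy).
\end{equation}
By \eqref{lip}, $\delta_t\le\ell(1+R_0)D(\rho,\bar\rho)$. So $\Phi$ is Lipschitz with constant $\frac12\Lambda(T)\ell\sqrt T$, and Banach's theorem proves (i).

\emph{Step 2. The measure of noncompactness.} We claim that
\begin{equation}\label{condensing}
\chi(\Phi(S))\le\Lambda(T)\,\less\sqrt T\,\chi(S)\qquad\text{for all }S\subset\cX.
\end{equation}
We may assume $\chi(\Phi(S))>0$. Take $0<r<\chi(\Phi(S))/2$, $a>\chi(S)$ and $\ell'>\less$. Finitely many balls of radius $r$ cannot cover $\Phi(S)$, so there is a sequence $\rho^n\in S$ whose images are at mutual distance at least $r$. Infinitely many $\rho^n$ lie in a single set of diameter at most $a$. After passing to a subsequence,
\begin{equation}\label{separated}
D(\Phi(\rho^n),\Phi(\rho^m))\ge r,\qquad D(\rho^n,\rho^m)\le a\qquad(n\ne m).
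\end{equation}

Let $\{t_j\}$ be a countable dense subset of $[0,T]$ that contains $T$. Apply Definition \ref{essdef} successively to the bounded sequences $(\rho_{t_j}^n)_n$, and take the diagonal subsequence. For $(\theta,t)$ outside a null set and all $f,j,x,p$, we get
\begin{equation}\label{pointwise}
\limsup_{n,m\to\infty}|f(\theta,t,x,p,\rho_{t_j}^n)-f(\theta,t,x,p,\rho_{t_j}^m)|\le\ell'(1+|p|)a.
\end{equation}
For $f=G$ we use \eqref{pointwise} with $t_j=T$. For the other coefficients we let $t_j\to t$. Replacing $\rho_{t_j}^n$ by $\rho_t^n$ changes $f$ by at most $\ell(1+|p|)R|t-t_j|^{1/2}$, uniformly in $n$. So \eqref{pointwise} also holds with $t$ in place of $t_j$.

Fix such a pair $(\theta,t)$ and a point $y$. On $\R^d\times\{|p|\le R_0\}$ the differences in \eqref{pointwise} are Lipschitz in $(x,p)$, uniformly in $n,m$. Hence the upper limit of their supremum over any compact subset is at most $\ell'(1+R_0)a$. They are also bounded by $\ell(1+R_0)a$, so after division by $1+|x-y|$ they are uniformly small for large $|x|$. Writing $\delta^{n,m}$ for the quantity \eqref{error} of the pair $(\rho^n,\rho^m)$, we conclude that
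\[
\lim_{N\to\infty}\ \sup_{n,m\ge N}\delta_t^{n,m}(\theta,y)\le\ell'(1+R_0)a,\qquad\delta_t^{n,m}(\theta,y)\le\ell(1+R_0)a.
\]
The first marginal of $\mu_0$ is Lebesgue measure, so this holds $dt\otimes\mu_0$-a.e. Dominated convergence in \eqref{key}, together with \eqref{separated}, gives $r\le C_0(1+R_0)\sqrt T\,\ell'a$. Letting $r\uparrow\chi(\Phi(S))/2$, $a\downarrow\chi(S)$ and $\ell'\downarrow\less$ proves \eqref{condensing}.

\emph{Step 3. Conclusion.} Under the hypothesis of (ii), Theorem \ref{darbo} gives a fixed point of $\Phi$. The set $S$ of all fixed points is closed, lies in $\cX$, and equals $\Phi(S)$. By \eqref{condensing}, $\chi(S)=0$, so $S$ is compact.
\end{proof}

\begin{rem}
In \cite{Q} the family $(\xi^\theta,B^\theta)$ lives on a Fubini extension \cite{SZ}, and solutions are jointly measurable. Our solutions have such a version. Indeed, as in Step 1, the joint law of $(\xi^\theta,B^\theta,X^\theta,Y^\theta,Z^\theta)$ is Borel in $\theta$, with $Z^\theta$ viewed in $L^2([0,T];\R^d)$. Integrate it against $d\theta$ and disintegrate with respect to $(\theta,\xi,B)$. The solutions are strong, so the conditional laws are Dirac masses. Thus $(X^\theta,Y^\theta,Z^\theta)=\Psi(\theta,\xi^\theta,B^\theta)$ for a single Borel map $\Psi$ and almost every $\theta$. In view of Remark \ref{compare}, part (i) contains \cite[Theorem 4.1]{Q}.
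\end{rem}

\section{Global Existence}\label{sect-global}

We now bound $\less$. Consider functions $f(\theta,t,x,p,\mu)$ that are locally Lipschitz in $(x,p)$, uniformly in the other variables. We call such a function \emph{compact} if, for all $(x,p)$ and $R$, the set $\{f(\cdot,\cdot,x,p,\mu):\mu\in\cM_0^R\}$ is relatively compact in $L^1(I\times[0,T])$.

\begin{lem}\label{split}
Suppose that each coefficient is the sum of a compact function and a function that satisfies \eqref{lip} with constant $\ell_1$. Then $\less\le\ell_1$.
\end{lem}
\begin{proof}
From a bounded sequence, extract a diagonal subsequence along which the compact parts converge for almost every $(\theta,t)$ and all rational $(x,p)$. By equicontinuity they converge for all $(x,p)$. They then contribute nothing to the upper limit in Definition \ref{essdef}.
\end{proof}

Smoothness in $\mu$ produces compactness through the next lemma.

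\begin{lem}\label{quasi}
Let $M$ be quasi-analytic, and let $f:\cM_0\to\R$ be of class $\cC\{M\}$. Then $f$ is weakly continuous on each $\cM_0^R$.
\end{lem}
\begin{proof}
Let $\mu_n\to\mu$ weakly in $\cM_0^R$, and put $g_n(s):=f(\mu+s(\mu_n-\mu))-f(\mu)$. Since $\int(1+|x|)\,d|\mu_n-\mu|\le2(1+R)$, Definition \ref{class} gives
\begin{equation}\label{gn}
|g_n^{(k)}(s)|\le(2K(1+R))^kM_k,\qquad k\ge1,\ s\in[0,1].
\end{equation}
At $s=0$ we have $g_n(0)=0$ and
\[
g_n^{(k)}(0)=\int\frac{\delta^kf}{\delta\mu^k}(\mu;z)\,(\mu_n-\mu)^{\otimes k}(dz),
\]
where the integrand does not depend on $n$. Expand $(\mu_n-\mu)^{\otimes k}$ into $2^k$ product measures, with signs that sum to zero. Each of them converges weakly to $\mu^{\otimes k}$, has Lebesgue marginal on $I^k$, and gives $\prod_i(1+|x_i|)^2$ an integral of at most $(1+R)^{2k}$. By Lemma \ref{test}, $g_n^{(k)}(0)\to0$ for every $k$.

By \eqref{gn} and the Arzel\`a--Ascoli theorem, $(g_n)$ is relatively compact in $C^\infty([0,1])$. Any limit point satisfies \eqref{gn} and vanishes at $0$ with all its derivatives, so it is zero by Theorem \ref{DC}(i). Hence $f(\mu_n)-f(\mu)=g_n(1)\to0$.
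\end{proof}

\begin{thm}\label{global}
Let Assumption \ref{standing} hold on an arbitrary horizon $T$. Suppose that each coefficient $f$ has at least one of the following properties.

(a) For every $(\theta,t,x,p)$, the function $f(\theta,t,x,p,\cdot)$ belongs to a quasi-analytic class $\cC\{M\}$.

(b) For every $(\theta,t,x,p)$, the function $f(\theta,t,x,p,\cdot)$ is weakly continuous on each $\cM_0^R$.

(c) For every $(x,p)$ and $R$, the functions $f(\cdot,\cdot,x,p,\mu)$, $\mu\in\cM_0^R$, are equicontinuous on $I\times[0,T]$.

\noindent Then $\less=0$, and \eqref{fbsde} has a solution for every $\mu_0$ with finite second moment.
\end{thm}
\begin{proof}
For fixed $(x,p)$ and $R$, Assumption \ref{standing} shows that $f$ is bounded on $I\times[0,T]\times\cM_0^R$. In case (c), $f$ is compact by the Arzel\`a--Ascoli theorem. In case (b), it is compact by the weak compactness of $\cM_0^R$ and dominated convergence. Case (a) reduces to (b) by Lemma \ref{quasi}. Now apply Lemma \ref{split} with $\ell_1=0$, and then Theorem \ref{main}(ii).
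\end{proof}

\begin{eg}
Suppose that a coefficient depends on $\mu$ continuously through $\int w(\theta,\theta')\psi(x,x')\,\mu(d\theta',dx')$, with $w$ bounded and Borel and $\psi$ Lipschitz. This graphon interaction satisfies (b) by Lemma \ref{test}.

Now let $w$ be continuous, put $\bar\mu:=\int_I\mu^\theta d\theta$, and consider the dispersion between types, $\int_Iw(\theta,\theta')W_1(\mu^{\theta'},\bar\mu)d\theta'$. It satisfies (c), but in general it is not weakly continuous.

By Lemma \ref{split} and Theorem \ref{main}(ii), existence persists if we add to such coefficients any interaction that preserves Assumption \ref{standing} and satisfies \eqref{lip} with a constant below $(\Lambda(T)\sqrt T)^{-1}$. This bound does not involve the Lipschitz constant in $\mu$ of the compact part.
\end{eg}

\section{Games without Equilibria}\label{sect-non}

Fix a weight sequence $M$ that is not quasi-analytic, and take $h$ and $K$ from Theorem \ref{DC}(ii). With $\mathcal N$ a standard Gaussian variable, set
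\[
\kappa:=\frac{e^{-2}}{28}\,\E\tanh^2(\mathcal N)\in(0,1).
\]
Let $\mathbb B$ be the set of real sequences $c=(c_n)_{n\ge1}$ with $\sum_nc_n^2\le1$. For $c\in\mathbb B$ define a weak and a strong signal at each site $n$:
\[
w_n:=h(c_n/\kappa-1),\qquad s_n:=h(c_n/\kappa-2).
\]
Then $0\le s_n\le w_n\le1$, and
\begin{equation}\label{signals}
c_n\le\kappa\Rightarrow w_n=0,\qquad s_n>0\Rightarrow w_n=1,\qquad c_n\ge3\kappa\Rightarrow s_n=1.
\end{equation}
The signals vanish outside $\mathcal J(c):=\{n:c_n>\kappa\}$, a set with at most $\kappa^{-2}$ elements. Define
\begin{equation}\label{gamma}
\gamma_1(c):=1,\qquad\gamma_n(c):=(s_{n-1}+w_{n+1})\prod_{j\ge n+3}(1-w_j),\quad n\ge2.
\end{equation}
A strong signal activates the next site, and a weak signal activates the previous one. The product switches off the sites far behind a signal, which keeps the total activity bounded.

\begin{lem}\label{comb}
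For every $c\in\mathbb B$, the sequence $\gamma(c)$ is nonnegative and finitely supported, and:

(i) $\sum_n\gamma_n(c)\le7$.

(ii) There is an $n$ such that either $\gamma_n(c)=0$ and $c_n>\kappa$, or $\gamma_n(c)\ge1$ and $c_n<3\kappa$.

(iii) For $k\ge1$, $\displaystyle\sum_n\sum_{n_1,\dots,n_k}|\pa_{c_{n_1}}\cdots\pa_{c_{n_k}}\gamma_n(c)|\le2(K/\kappa^5)^kM_k$.
\end{lem}
\begin{proof}
Nonnegativity and finite support are clear from \eqref{gamma}.

(i) Consider independent events $E_j$ of probabilities $w_j$. For $q\ge1$, the statement ``$E_i$ occurs and no $E_j$ with $j\ge i+q$ occurs'' holds for at most $q$ values of $i$. Taking expectations, $\sum_iw_i\prod_{j\ge i+q}(1-w_j)\le q$. Since $s_i\le w_i$, this gives $\sum_n\gamma_n\le1+4+2$.

(ii) Suppose not. By \eqref{signals}, for every $n$,
\begin{equation}\label{logic}
\gamma_n=0\Rightarrow w_n=0,\qquad\gamma_n\ge1\Rightarrow s_n=1.
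\end{equation}
In particular $s_1=1$. Let $N$ be the last index with $s_N>0$, and let $N'\ge N$ be the last index with $w_{N'}>0$. If $N'\ge N+2$, then $s_{N'-1}=w_{N'+1}=0$, so $\gamma_{N'}=0$, against \eqref{logic}. Hence $w_j=0$ for $j\ge N+2$, and the product in \eqref{gamma} equals $1$ for all $n\ge N-1$.

We claim that $s_N=1$. This is known if $N=1$. If $N\ge2$, then $w_N=1$ by \eqref{signals}, so $\gamma_{N-1}\ge1$. It follows in turn that $s_{N-1}=1$, that $\gamma_N\ge1$, and that $s_N=1$. But now $\gamma_{N+1}\ge1$, so $s_{N+1}=1$. This contradicts the choice of $N$.

(iii) For $n\ge2$, write $\gamma_n$ as a sum of two products, with leading factors $s_{n-1}$ and $w_{n+1}$. In each product a coordinate appears in at most one factor. Since $M_iM_j\le M_{i+j}$, every partial derivative of order $k$ of such a product is bounded by $(K/\kappa)^kM_k$. For $j\notin\mathcal J(c)$, the functions $w_j$ and $s_j$ vanish at $c$ with all their derivatives. So at most $2\kappa^{-2}$ products and at most $\kappa^{-2k}$ tuples $(n_1,\dots,n_k)$ contribute.
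\end{proof}

We now build the game. Take
\begin{equation}\label{game}
d=1,\quad A=[-1,1],\quad b=a,\quad\sigma=1,\quad F=-\tfrac12a^2,\quad\xi^\theta=0.
\end{equation}
Then $H(p)=p^2/2$ for $|p|\le1$, and $H(p)=|p|-1/2$ otherwise. Let $r_1,r_2,\dots$ be the Rademacher functions on $I$, that is, independent symmetric signs. Let $\Pi$ be the projection of $\R$ onto $[-1,1]$. For $\e>0$, put $\eta:=\e\wedge1$ and $\phi(x):=\tanh(x/\e)$, and define
\[
q_\mu(\theta):=\Pi\Big(\frac1\eta\int\phi\,d\mu^\theta\Big),\qquad c_n(\mu):=\int_Iq_\mu(\theta)r_n(\theta)d\theta.
\]
By Bessel's inequality, $c(\mu)\in\mathbb B$. The terminal reward is
\begin{equation}\label{reward}
G(\theta,x,\mu):=\eta\,\phi(x)\,g(\theta,\mu),\qquad g(\theta,\mu):=\frac17\sum_n\gamma_n(c(\mu))\,r_n(\theta).
\end{equation}

A \emph{profile} assigns to each type an $A$-valued progressively measurable control $\alpha^\theta$, on any filtered space carrying a Brownian motion, in such a way that the laws of the states and the payoffs are measurable in $\theta$. This includes open-loop, closed-loop and randomized controls. If $\rho$ is the flow generated by the profile, the \emph{regret} of type $\theta$ is $\mathcal R(\theta):=\sup_\alpha J(\theta,\alpha;\rho)-J(\theta,\alpha^\theta;\rho)$.

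\begin{thm}\label{nonexistence}
Let $C_*:=KM_1/\kappa^5$ and $\e>0$, and consider the game \eqref{game}--\eqref{reward}.

(i) Assumption \ref{standing} holds with $L=1$ and $\ell=C_*/\e$. If $\e\ge1$, then $G(\theta,x,\cdot)$ is of class $\cC\{M\}$, with constants independent of $(\theta,x)$ and $R$.

(ii) For every $T\ge\e^2$, the system \eqref{fbsde} has no solution. Moreover, every profile satisfies
\[
\int_I\mathcal R(\theta)d\theta\ge\frac{\kappa^2\eta^2}2.
\]
\end{thm}

\begin{proof}
\emph{Step 1. Regularity.} By Lemma \ref{comb}(i), $|g|\le1$. So $|G|\le1$ and $|\pa_xG|\le\eta/\e\le1$. On a segment $[c,c']\subset\mathbb B$, the map $\gamma$ is a smooth function of the finitely many coordinates in $\mathcal J(c)\cup\mathcal J(c')$, so the chain rule applies. Lemma \ref{comb}(iii) with $k=1$ gives
\[
|G(\theta,x,\mu)-G(\theta,x,\nu)|\le\eta\,C_*\sup_n|c_n(\mu)-c_n(\nu)|\le\frac{C_*}\e\,d_1(\mu,\nu).
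\]
If $\e\ge1$, then $\eta=1$, the projection $\Pi$ has no effect, and each $c_n$ is linear in $\mu$. Definition \ref{class} then holds with
\[
\frac{\delta^kG}{\delta\mu^k}(\theta,x,\mu;z)=\frac{\phi(x)}7\sum_n\sum_{n_1,\dots,n_k}r_n(\theta)\,\pa_{c_{n_1}}\cdots\pa_{c_{n_k}}\gamma_n(c(\mu))\prod_{i=1}^kr_{n_i}(\theta_i)\phi(x_i).
\]
This is a finite sum, bounded by $(K/\kappa^5)^kM_k$. This proves (i).

\emph{Step 2. Best responses.} Let $T\ge\e^2$. For a number $g\in[-1,1]$, consider a player with terminal reward $\eta g\phi$, and put
\[
U(t,x):=\log\E\exp\big(\eta g\,\phi(x+B_{T-t})\big).
\]
Then $|\pa_xU|\le1$, $\pa_{xx}U$ is bounded, and $\pa_tU+\frac12\pa_{xx}U+\frac12|\pa_xU|^2=0$. By It\^o's formula, a control $\alpha$ has payoff
\begin{equation}\label{verification}
U(0,0)-\frac12\E\int_0^T|\alpha_t-\pa_xU(t,X_t)|^2dt.
\end{equation}
So the unique optimal control is the Lipschitz feedback $\pa_xU$. Under it, $(X_t,U(t,X_t),\pa_xU(t,X_t))$ is the solution in Lemma \ref{frozen}. The process $e^{U(t,B_t)-U(0,0)}$ is the stochastic exponential of $\int\pa_xU\,dB$. Hence the optimal terminal law is
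\[
\nu_g(dx)=\frac{e^{\eta g\phi(x)}\,\nu_0(dx)}{\int e^{\eta g\phi}\,d\nu_0},\qquad\nu_0:=\cL(B_T).
\]
Put $m(g):=\eta^{-1}\int\phi\,d\nu_g$. Then $m(0)=0$ and $m'(g)={\rm Var}_{\nu_g}(\phi)\le1$, so $|m|\le1$. Since $d\nu_g/d\nu_0\ge e^{-2}$ and $T\ge\e^2$,
\begin{equation}\label{slope}
m'(g)\ge e^{-2}\,{\rm Var}_{\nu_0}(\phi)=e^{-2}\,\E\tanh^2(\sqrt T\mathcal N/\e)\ge28\kappa.
\end{equation}

\emph{Step 3. No ensemble is close to its best response.} Fix $\mu\in\cM_0$, and write $c_n=c_n(\mu)$ and $\gamma_n=\gamma_n(c(\mu))$. We have $g(\cdot,\mu)=S_n+\gamma_nr_n/7$, where $S_n$ is independent of $r_n$ and $|S_n|+\gamma_n/7\le1$. Therefore
\[
\hat c_n:=\int_Im(g(\theta,\mu))\,r_n(\theta)d\theta=\frac12\int_I\big[m(S_n+\gamma_n/7)-m(S_n-\gamma_n/7)\big]d\theta.
\]
Thus $\hat c_n=0$ if $\gamma_n=0$, and by \eqref{slope}, $\hat c_n\ge4\kappa$ if $\gamma_n\ge1$. Lemma \ref{comb}(ii) provides an $n$ with $|c_n-\hat c_n|>\kappa$. Consequently
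\begin{equation}\label{gap}
\int_I|q_\mu(\theta)-m(g(\theta,\mu))|\,d\theta>\kappa\qquad\text{for every }\mu\in\cM_0.
\end{equation}
If $\rho$ were an equilibrium and $\mu=\rho_T$, Step 2 would give $\mu^\theta=\nu_{g(\theta,\mu)}$ for almost every $\theta$. Since $|m|\le1$, this means $q_\mu=m(g(\cdot,\mu))$, which contradicts \eqref{gap}.

\emph{Step 4. The regret.} Take any profile, and let $\mu=\rho_T$ be its terminal ensemble. Fix $\theta$ and put $g=g(\theta,\mu)$. Change the drift of the state from $\alpha^\theta$ to $\pa_xU(t,X_t)$ by Girsanov's theorem. The terminal law becomes $\nu_g$. The relative entropy of the old measure with respect to the new one is $\frac12\E\int_0^T|\alpha_t^\theta-\pa_xU(t,X_t)|^2dt$, which equals $\mathcal R(\theta)$ by \eqref{verification}. Pinsker's inequality gives
\[
|q_\mu(\theta)-m(g)|\le\frac1\eta\Big|\int\phi\,d(\mu^\theta-\nu_g)\Big|\le\frac{\sqrt{2\mathcal R(\theta)}}\eta.
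\]
Integrate in $\theta$, and use \eqref{gap} and Jensen's inequality.
\end{proof}

Combining this with Section \ref{sect-global}, we obtain the characterization announced in the introduction.

\begin{thm}\label{dichotomy}
For a weight sequence $M$, the following are equivalent.

(i) $\sum_{k\ge1}M_{k-1}/M_k=\infty$.

(ii) For every horizon and every initial ensemble with finite second moment, each HMFG that satisfies Assumption \ref{standing} and has coefficients of class $\cC\{M\}$ in $\mu$ has an equilibrium.
\end{thm}
\begin{proof}
Theorem \ref{global}(a) shows that (i) implies (ii). If (i) fails, Theorem \ref{nonexistence} with $\e=1$ contradicts (ii) for every $T\ge1$.
\end{proof}

Finally we turn to the horizons. Fix $d$ and $L\ge1$, and consider all games that satisfy Assumption \ref{standing} with these constants, with all initial ensembles of finite second moment. For $\lambda>0$, let $T_{\rm ex}(\lambda)$ be the supremum of the $\tau$ such that every game with $T\le\tau$ and $\less\le\lambda$ has an equilibrium. Let $T_{\rm wp}(\lambda)$ be the supremum of the $\tau$ such that every game with $T\le\tau$ and $\ell\le\lambda$ has exactly one equilibrium.

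\begin{thm}\label{order}
For every $\lambda>0$, both $T_{\rm ex}(\lambda)$ and $T_{\rm wp}(\lambda)$ lie between $\min\{1,(\Lambda(1)\lambda)^{-2}\}$ and $C_*^2\lambda^{-2}$. In particular both are finite, and both are of exact order $\lambda^{-2}$ as $\lambda\to\infty$.
\end{thm}
\begin{proof}
The lower bound follows from Theorem \ref{main}, since $\Lambda(T)\le\Lambda(1)$ for $T\le1$. For the upper bound, apply Theorem \ref{nonexistence} with $\e=C_*/\lambda$ and recall that $\less\le\ell$. If $d>1$, add $d-1$ uncontrolled Brownian coordinates that do not enter the rewards.
\end{proof}

\begin{rem}
In Theorem \ref{main}(i), one cannot replace $\ell$ by $\less$. In \eqref{reward}, take instead $g(\mu):=\Pi\big((28\kappa\eta)^{-1}\int\phi\,d\mu\big)$. This function is weakly continuous, so $\less=0$. Equilibria correspond to the solutions of $g=\Pi(m(g)/(28\kappa))$. For $T\ge\e^2$, \eqref{slope} shows that $g=-1,0,1$ are three solutions, and $\e$ can be arbitrarily small.
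\end{rem}

\begin{thebibliography}{99}

\bibitem{ACL} A. Aurell, R. Carmona, and M. Lauri\`ere. Stochastic graphon games: II. The linear-quadratic case. \emph{Appl. Math. Optim.}, 85, 2022.

\bibitem{BWZ} E. Bayraktar, R. Wu, and X. Zhang. Propagation of chaos of forward-backward stochastic differential equations with graphon interactions. \emph{Appl. Math. Optim.}, 88, 2023.

\bibitem{BDHPS} P. Briand, B. Delyon, Y. Hu, E. Pardoux, and L. Stoica. $L^p$ solutions of backward stochastic differential equations. \emph{Stochastic Process. Appl.}, 108:109--129, 2003.

\bibitem{CHHJS} P. E. Caines, D. W. C. Ho, M. Huang, J. Jian, and Q. Song. On the graphon mean field game equations: individual agent affine dynamics and mean field dependent performance functions. arXiv:2009.12144.

\bibitem{CH} P. E. Caines and M. Huang. Graphon mean field games and the GMFG equations. arXiv:2008.10216.

\bibitem{CD} R. Carmona and F. Delarue. \emph{Probabilistic Theory of Mean Field Games with Applications I--II}. Springer, 2018.

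\bibitem{CL} R. Carmona and D. Lacker. A probabilistic weak formulation of mean field games and applications. \emph{Ann. Appl. Probab.}, 25:1189--1231, 2015.

\bibitem{CG} M. Cirant and D. Ghilli. Existence and non-existence for time-dependent mean field games with strong aggregation. arXiv:2011.00798.

\bibitem{Da} G. Darbo. Punti uniti in trasformazioni a codominio non compatto. \emph{Rend. Sem. Mat. Univ. Padova}, 24:84--92, 1955.

\bibitem{Dj} M. F. Djete. Non-exchangeable mean field games with moderate interactions and common noise. arXiv:2605.14901, 2026.

\bibitem{EPQ} N. El Karoui, S. Peng, and M. C. Quenez. Backward stochastic differential equations in finance. \emph{Math. Finance}, 7:1--71, 1997.

\bibitem{HPV} M. D. Hirsch, C. H. Papadimitriou, and S. A. Vavasis. Exponential lower bounds for finding Brouwer fixed points. \emph{J. Complexity}, 5:379--416, 1989.

\bibitem{Ho} L. H\"ormander. \emph{The Analysis of Linear Partial Differential Operators I}. Springer, second edition, 1990.

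\bibitem{HMC} M. Huang, R. P. Malham\'e, and P. E. Caines. Large population stochastic dynamic games: closed-loop McKean-Vlasov systems and the Nash certainty equivalence principle. \emph{Commun. Inf. Syst.}, 6:221--252, 2006.

\bibitem{Ka} S. Kakutani. Topological properties of the unit sphere of a Hilbert space. \emph{Proc. Imp. Acad. Tokyo}, 19:269--271, 1943.

\bibitem{KRS} M. A. Khan, K. P. Rath, and Y. Sun. On the existence of pure strategy equilibria in games with a continuum of players. \emph{J. Econom. Theory}, 76:13--46, 1997.

\bibitem{LS} D. Lacker and A. Soret. A label-state formulation of stochastic graphon games and approximate equilibria on large networks. \emph{Math. Oper. Res.}, 48, 2023.

\bibitem{LL} J.-M. Lasry and P.-L. Lions. Mean field games. \emph{Jpn. J. Math.}, 2:229--260, 2007.

\bibitem{LiS} P. K. Lin and Y. Sternfeld. Convex sets with the Lipschitz fixed point property are compact. \emph{Proc. Amer. Math. Soc.}, 93:633--639, 1985.

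\bibitem{Pe} B. Peleg. Equilibrium points for games with infinitely many players. \emph{J. London Math. Soc.}, 44:292--294, 1969.

\bibitem{Q} B. Qiao. Heterogeneous mean field games and local well-posedness. arXiv:2511.19766, 2025.

\bibitem{Ry} R. A. Ryan. Dunford-Pettis properties. \emph{Bull. Acad. Polon. Sci. S\'er. Sci. Math.}, 27:373--379, 1979.

\bibitem{Sch} D. Schmeidler. Equilibrium points of nonatomic games. \emph{J. Statist. Phys.}, 7:295--300, 1973.

\bibitem{SZ} Y. Sun and Y. Zhang. Individual risk and Lebesgue extension without aggregate uncertainty. \emph{J. Econom. Theory}, 144:432--443, 2009.

\bibitem{Ve} A. Yu. Veretennikov. On strong solutions and explicit formulas for solutions of stochastic integral equations. \emph{Math. USSR Sb.}, 39:387--403, 1981.

\bibitem{WX} G. Wang and L. Xia. Kernel-based heterogeneous mean field games on a continuum type space. arXiv:2610.21423, 2026.

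\bibitem{XXZZ} P. Xia, L. Xie, X. Zhang, and G. Zhao. $L^q(L^p)$-theory of stochastic differential equations. \emph{Stochastic Process. Appl.}, 130:5188--5211, 2020.

\end{thebibliography}

\end{document}
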